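# CONTROLLABILITY OF THE RAYLEIGH GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

### Abstract

The Rayleigh gradient algorithm for a symmetric $n\times n$ matrix moves a $p$-dimensional subspace along geodesics, with one positive time-step per iteration as its only free parameter. The subspaces that can be reached by choice of time-steps are determined, for every matrix with distinct eigenvalues and almost every initial subspace. If $2\le p\le n-2$, then every subspace is reached exactly in $p(n-p)$ steps. No smaller number suffices, although $n$ steps already reach a dense set. These properties are contrasted with those of the shifted power method and of gradient ascent on a quadratic.

## 1. Introduction

The Rayleigh gradient algorithm of Mahony, Helmke and Moore [9] computes the principal components of a real symmetric matrix $N$ by the recursion
$$X_{k+1}=e^{-\alpha_k[X_kX_k^\top,N]}X_k ,\tag{1}$$
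where $X_k\in\mathbb R^{n\times p}$ has orthonormal columns and $\alpha_k>0$ is a time-step. The projections $X_kX_k^\top$ follow the double-bracket algorithm [11]. For $p=1$ a suitable time-step turns (1) into the power method, whereas for $p>1$ this generically fails [9, Section 5]. It is natural to ask what several time-steps can achieve together. Which subspaces can (1) reach, and how many steps does it need?

Later analysis of (1) has concentrated on convergence; see Alimisis and Vandereycken [1] for explicit rates. The study of eigenvalue algorithms as control systems was begun by Helmke and Fuhrmann [3], who described the reachable sets of shifted inverse iteration on projective space. Helmke and Wirth [4] treated real shifts. Jordan and Helmke [7] showed that the complex shifted $QR$ algorithm is not controllable on the flag manifold, its reachable sets being group orbits (see also [6]). The general theory of Jakubczyk and Sontag [5] gives criteria for a reachable set to have interior points. For (1) itself, the closest result known to us is that of Suzuki *et al.* [12] for $p=1$: in $k$ steps the recursion can apply any real-rooted polynomial of degree $k$ in $N$ to the initial vector. These descriptions of eigenvalue algorithms rest on each step being multiplication by a function of $N$, which is not available for (1) when $2\le p\le n-2$.

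In this paper it is shown that (1) is then controllable in the least time that dimension allows. If $N$ has distinct eigenvalues, then from almost every initial subspace *every* subspace is reached in $p(n-p)$ steps (Theorem 4.2). By contrast, shifted power iterations stay in a set of dimension at most $n-1$. It is also shown that $n$ steps reach a dense set (Theorem 4.3), and that for large $p=n/2$ and generic $N$ the principal eigenspace is reached exactly in about $\frac12p(n-p)$ steps (Theorem 5.2). These are existence results. The time-steps depend on the eigenvectors of $N$ and may be very large.

Section 2 describes the effect of a long time-step. In Section 3 long steps are used to deflate eigenvectors one at a time. The reachable sets are determined in Section 4, and Section 5 compares them with those of classical methods.

## 2. Geometry of the iteration

In this section (1) is written as a control system and three preparatory results are proved. The geometry of the Grassmannian used here can be found in [2].

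Throughout, $N=N^\top$ has $n$ distinct eigenvalues, $1\le p\le n-1$, and
$$q=n-p,\qquad m=\min(p,q),\qquad d=pq .$$
Subspaces are identified with orthogonal projections, and $\mathrm{Gr}$ denotes the $d$-dimensional manifold of those of rank $p$. For $H=XX^\top$, one step of (1) is
$$F_\alpha(H)=e^{\alpha\Omega}He^{-\alpha\Omega},\qquad \Omega=\Omega(H)=[N,H].$$
For $a\in\mathbb R^k$ put $\Phi_k(H,a)=F_{a_k}\circ\dots\circ F_{a_1}(H)$. The *reachable set* in $k$ steps is
$$\mathcal R_k(H)=\{\Phi_k(H,a)\mid a\in(0,\infty)^k\}.$$
Replacing $(N,H)$ by $(-N,I-H)$ preserves $\Omega$ and exchanges $p$ with $q$. This is referred to as *duality*.

Two standard facts are used without comment. First, a lower bound on the rank of a matrix function that is analytic on a connected manifold, or rational on a Grassmannian, holds almost everywhere once it holds at one point. Second, a map that is a submersion almost everywhere pulls null sets back to null sets. This applies to $\Phi_k:\mathrm{Gr}\times\mathbb R^k\to\mathrm{Gr}$, since $\Phi_k(H,0)=H$.

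Kronecker's theorem is needed in the following form. Let $\sigma,\theta\in\mathbb R^m$, and suppose that every integer vector orthogonal to $\sigma$ is orthogonal to $\theta$. Then $t_\nu\sigma\to\theta$ modulo $\pi\mathbb Z^m$ for some $t_\nu\to+\infty$.

Take a singular value decomposition $(I-H)NH=\sum_{i=1}^m\sigma_iv_ix_i^\top$, with $x_i\in\operatorname{ran}H$, $v_i\in\ker H$ and $\sigma_1\ge\dots\ge\sigma_m\ge\sigma_{m+1}:=0$. Then
$$\Omega=\sum_i\sigma_iK_i,\qquad K_i=v_ix_i^\top-x_iv_i^\top ,$$
and $K_i$ generates the rotations of the plane $\operatorname{sp}\{x_i,v_i\}$. Call $H$ *$r$-simple* if $\sigma_1>\dots>\sigma_{r+1}$. Near such a point $\sigma_i$ and $K_i$ are analytic for $i\le r$, and so is
$$G_r(H,\theta)=e^{\theta\cdot K}He^{-\theta\cdot K},\qquad \theta\cdot K=\sum_{i\le r}\theta_iK_i .$$
This map is $\pi$-periodic in each $\theta_i$. When $r=m$ the index is dropped, and
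$$F_\alpha(H)=G(H,\alpha\sigma(H)).\tag{2}$$

Let $E\in\mathrm{Gr}$ be an *eigenspace*, that is, $[N,E]=0$. Choose orthonormal eigenvectors $e_1,\dots,e_p$ in its range and $f_1,\dots,f_q$ in its kernel, with eigenvalues $\lambda_i$ and $\mu_j$ in no particular order. For $i\le m$ put $g_i=\mu_i-\lambda_i$ and $J_i=f_ie_i^\top-e_if_i^\top$. On the points $H_\phi=e^{\phi\cdot J}Ee^{-\phi\cdot J}$, $\phi\in\mathbb R^m$, the algorithm decouples:
$$\Omega(H_\phi)=\tfrac12\sum_i g_i\sin(2\phi_i)J_i,\qquad F_\alpha(H_\phi)=H_{\phi'},\quad \phi_i'=\phi_i+\tfrac{\alpha}{2}g_i\sin2\phi_i .\tag{3}$$

When $\Phi_k(H,a)$ is simple, define
$$y(a)=\sigma(\Phi_k(H,a)),\qquad \mathcal T(H,a)=\operatorname{sp}\{y,\partial_{a_1}y,\dots,\partial_{a_k}y\}\subseteq\mathbb R^m .$$

**LEMMA 2.1.** *The singular values have the following properties.*

(i) *For almost every $H$ they are rationally independent. In particular, $H$ is simple.*

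(ii) *If $0\le k\le m-1$, then $\dim\mathcal T(H,a)=k+1$ for almost every $(H,a)$.*

(iii) *Let $k=m-2\ge0$. Let $\zeta:\mathcal O\to\mathbb R^m$ be analytic on an open set of simple points, with $\zeta\notin\mathbb R\sigma$ throughout. Then $\zeta(\Phi_k(H,a))\notin\mathcal T(H,a)$ for almost every $(H,a)\in\Phi_k^{-1}(\mathcal O)$.*

**PROOF.** For $\mathbf k\in\mathbb Z^m\setminus\{0\}$, the product of $\mathbf k\cdot\sigma$ over all signed permutations of $\sigma$ is a polynomial in $H$. It is not identically zero, since by (3) the values of $\sigma$ cover an open set. This proves part (i).

Consider the property that $\dim\mathcal T=k+1$ and that, if $k=m-2$, the map $(H,a)\mapsto(\Phi_k,\mathcal T)$ is an immersion. The power sums $w_l=\sum_i\sigma_i^{2l}$, $1\le l\le m$, are polynomials in $H$, and $\sigma\mapsto w$ is a local diffeomorphism at simple points. Its derivative carries the generators of $\mathcal T$ to $(2l\,w_l\circ\Phi_k)_l$ and $\partial_{a_j}(w\circ\Phi_k)$, which are analytic on all of $\mathrm{Gr}\times\mathbb R^k$. Hence the property holds almost everywhere if it holds at one point.

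Number the eigenvectors so that $\lambda_i$ decreases and $\mu_i$ increases. The $g_i$ are then distinct. Take the $a_l$ small, distinct and nonzero, and take $H=H_{\varepsilon z}$ with $z$ generic. By (3), up to order and signs, $y_i/\varepsilon$ is analytic in $(\varepsilon,z,a)$ and equals $g_iz_iP(g_i)$ at $\varepsilon=0$, where $P(x)=\prod_l(1+a_lx)$. After the $i$-th coordinate is divided by $y_i$, the generators of $\mathcal T$ tend to $(1)_i$ and $(g_i/(1+a_lg_i))_i$ as $\varepsilon\to0$. These span
$$\{(u(g_i)/P(g_i))_i\mid u\text{ a polynomial of degree}\le k\},$$
which has dimension $k+1$. Part (ii) follows.

If $k=m-2$, this limiting hyperplane has normal vector $\big(P(g_i)/\prod_{j\ne i}(g_i-g_j)\big)_i$. Its direction determines $P$ smoothly, because $P(0)=1$, and so it depends immersively on $a$. Since $a$ is small, the fibre of $\Phi_k$ is locally parametrised by $a$ and lies in the family (3). Along it $y$ is constant. The immersion property therefore holds for small $\varepsilon$.

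If part (iii) failed, then by analyticity $\zeta\circ\Phi_k\in\mathcal T$ on an open set. For $m=2$ this contradicts the hypothesis. For $m>2$, the map $(\Phi_k,\mathcal T)$ would take values among the pairs formed by a point and a hyperplane containing both $\sigma$ and $\zeta$. These form a manifold of dimension $d+m-3<d+k$, contradicting the immersion property. ∎

A long time-step magnifies small changes in the preceding time-steps into finite changes of the angles in (2).

**LEMMA 2.2.** *Suppose that $V=\Phi_k(H,\bar a)$ has rationally independent singular values, and let $\theta\in\mathbb R^m$. There are $t_\nu\to\infty$ such that*
$$\Phi_{k+1}\big(H,(\bar a+b/t_\nu,\ t_\nu+\tau)\big)\longrightarrow G\big(V,\ \theta+\tau y(\bar a)+\partial_ay(\bar a)\,b\big)\tag{4}$$
*in $C^1$ on compact sets of $(b,\tau)\in\mathbb R^k\times\mathbb R$.*

**PROOF.** Choose $t_\nu$ with $t_\nu y(\bar a)\to\theta$ modulo $\pi$. Then use (2) and the expansion
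$$(t+\tau)\,y(\bar a+b/t)=t\,y(\bar a)+\tau y(\bar a)+\partial_ay(\bar a)\,b+O(1/t),$$
which holds in $C^1$ on compact sets. ∎

The next result is obtained from the proximal point construction. The squared distance is handled as in McCann [10].

**LEMMA 2.3.** *Let $E$ be the eigenspace of the $p$ smallest eigenvalues, and let $W\in\mathrm{Gr}\setminus\{E\}$. There is a continuous arc $\gamma:[0,1]\to\mathrm{Gr}$ with $\gamma(0)=E$ such that $\gamma(t)\ne E$ and $W\in\mathcal R_1(\gamma(t))$ for all $t>0$.*

**PROOF.** In the trace metric, $R(H)=\operatorname{tr}(NH)$ has gradient $[\Omega,H]$, and $F_\alpha(H)=\exp_H(\alpha\operatorname{grad}R)$. Let $V_\alpha$ minimise $R+\operatorname{dist}(\cdot,W)^2/2\alpha$, and let $t\mapsto\exp_{V_\alpha}(t\xi_\alpha)$, $0\le t\le1$, be a shortest geodesic to $W$. By the first variation of energy, $\frac12\operatorname{dist}(\cdot,W)^2$ has a smooth local upper bound that touches it at $V_\alpha$ and has gradient $-\xi_\alpha$ there. Minimality gives $\alpha\operatorname{grad}R(V_\alpha)=\xi_\alpha$.

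As $\alpha\to\infty$, $V_\alpha$ tends to the unique minimiser $E$ of $R$, and $\xi_\alpha$ stays bounded. Hence the semianalytic set
$$\{(V,\xi,\varepsilon)\in T\mathrm{Gr}\times\mathbb R\mid \exp_V\xi=W,\ \operatorname{grad}R(V)=\varepsilon\xi,\ \varepsilon>0\}$$
has a point $(E,\xi_*,0)$ in its closure. The curve selection lemma [8] states that any such point is the endpoint of an arc that otherwise lies in the set. Let $\gamma$ be the projection of this arc to $\mathrm{Gr}$. Then $F_{1/\varepsilon(t)}(\gamma(t))=W$ for $t>0$, and $\gamma(t)\ne E$ because $E$ is a fixed point. ∎

## 3. A deflation scheme

In this section the algorithm is steered to an arbitrary eigenspace $E$ in $d$ steps, in such a way that the time-steps give local coordinates at $E$.

Say that an eigenvector $u$ is *deflated* at $H$ if $Hu=Eu$. Form a chain
$$\mathrm{Gr}=S_0\supset S_1\supset\dots\supset S_{n-1}=\{E\}$$
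by requiring one more eigenvector to be deflated at each stage, according to the following rule. Suppose that $p_b$ of the $e_i$ and $q_b$ of the $f_j$ are still free on $S_b$. Deflate any free $f_j$ if $p_b\le q_b$, and any free $e_i$ otherwise. Then $S_{b+1}$ has codimension $r_b=\min(p_b,q_b)$ in $S_b$.

Each $S_b$ is invariant under $F_\alpha$ and $G_r(\cdot,\theta)$. It is itself a Grassmannian, on which $F_\alpha$ is the algorithm for the restriction of $N$ to the span of the free vectors. Section 2 thus applies to $S_b$, with $r_b$ in place of $m$.

Fix a stage and write $S=S_b$, $S'=S_{b+1}$ and $r=r_b$. By duality and renumbering one may assume that the free $e_i$ are $e_1,\dots,e_r$, that $f_1,\dots,f_r$ are among the free $f_j$, and that $S'=\{H\in S\mid Hf_1=0\}$. Let $\mathcal D\subseteq S$ be the set on which
$$\Omega f_1,\ \Omega^3f_1,\ \dots,\ \Omega^{2r-1}f_1\tag{5}$$
are linearly independent. Since $\Omega^{2l+1}=(-1)^l\sum_i\sigma_i^{2l+1}K_i$, this means that $H$ is $r$-simple and $K_if_1\ne0$ for $i\le r$.

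On $\mathcal D$, the vector $K_if_1$ spans the only line in $\operatorname{sp}\{x_i,v_i\}$ orthogonal to $f_1$. So there is exactly one $\theta(H)$, modulo $\pi$, for which
$$D(H):=G_r(H,\theta(H))\in S'.$$
The range of $D(H)$ is spanned by (5), so $D$ is a rational map. Moreover $f_1^\top e^{\theta_iK_i}x_i$ is a nonzero multiple of $\sin(\theta_i-\theta_i(H))$. Hence $G_r(H,\cdot)$ meets $S'$ transversally in $S$.

**LEMMA 3.1.** *Almost every $H\in S$ lies in $\mathcal D$ and has the following properties.*

(i) *The map $D:\mathcal D\to S'$ is a submersion at $H$.*

(ii) *The derivative $\partial_HG_r(H,\theta)$ at $\theta=\theta(H)$ is invertible on $T_H\mathrm{Gr}$.*

(iii) *If $r\ge2$, the map $H\mapsto(D(H),\mathbb R\,\Omega f_1)$ has rank greater than $\dim S'$.*

**PROOF.** All of these are rank conditions on rational matrix functions. Only part (ii) needs comment. One has
$$G_r=H+\tfrac12\sum_{i\le r}\big(\sin2\theta_i\,[K_i,H]+\sin^2\theta_i\,[K_i,[K_i,H]]\big).$$
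Here $x_ix_i^\top$ is the spectral projection of $-H\Omega^2$ for the simple eigenvalue $\sigma_i^2$, while $v_i=\Omega x_i/\sigma_i$ and $\tan\theta_i(H)=-x_i^\top f_1/v_i^\top f_1$. So the $H$-derivative of the $i$-th term, evaluated at $\theta_i(H)$, is a rational function of $(H,\sigma_i)$. This function is even in $\sigma_i$ and is the same for all $i$. The sum is therefore rational on $S$. It remains to find one point of $\mathcal D$ with the stated properties.

Take distinct $\phi_1,\dots,\phi_r\in(0,\pi/2)$, and $\phi_i=0$ for $i>r$, such that $H_\phi$ is $r$-simple. Write $c_i=\cos\phi_i$ and $s_i=\sin\phi_i$. Near $H_\phi$, reorder the $K_i$ and change their signs so that $K_i(H_\phi)=J_i$. Then $G_r(H_\phi,-\phi)=E$.

Let $H(t)$ be a smooth curve in $\mathrm{Gr}$ through $H_\phi$. Following the singular vectors gives orthogonal matrices $U(t)$, with $U(0)=I$, such that
$$H(t)=UH_\phi U^\top,\qquad K_i(H(t))=UJ_iU^\top\ \ (i\le r),\qquad G_r(H(t),-\phi)=UEU^\top .$$
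Put $A=\dot U(0)$. The matrix $U^\top\Omega U=[U^\top NU,H_\phi]$ preserves each plane $\operatorname{sp}\{e_i,f_i\}$, $i\le r$. So does its derivative
$$B=[[N,A],H_\phi].$$

Suppose first that $\dot H(0)$ lies in the kernel of $\partial_HG_r$, so that $[A,E]=0$. For $i\le r$ and $l\ne i$, the entries in the eigenbasis satisfy
$$0=B_{e_le_i}=(\lambda_l-\lambda_i)(c_i^2-c_l^2)A_{e_le_i},\qquad 0=B_{f_lf_i}=(\mu_l-\mu_i)(s_i^2-s_l^2)A_{f_lf_i}.$$
Thus $A$ vanishes on the $r$ planes. It therefore commutes with $H_\phi$, and $\dot H(0)=0$. Consequently $G_r(\cdot,\theta)$ has an analytic local inverse $h(W,\theta)$ for $(W,\theta)$ near $(E,-\phi)$. By invariance, $h(W,\theta)\in S$ when $W\in S$.

Now let $L=\sum_{i=2}^r(f_ie_1^\top-e_1f_i^\top)$ and $W(t)=e^{tL}Ee^{-tL}\in S'$, and take $H(t)=h(W(t),-\phi)$. Then $[A-L,E]=0$, so $A_{f_ie_1}=1$ and $A_{e_if_1}=0$ for $2\le i\le r$. The equations $B_{e_ie_1}=B_{f_if_1}=0$ give
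$$A_{e_ie_1}=\frac{c_is_i(\mu_i-\lambda_1)}{(\lambda_i-\lambda_1)(c_1^2-c_i^2)},\qquad A_{f_if_1}=\frac{c_1s_1(\mu_i-\lambda_1)}{(\mu_i-\mu_1)(c_1^2-c_i^2)} .\tag{6}$$
Since $A_{f_if_1}\ne0$ and $J_1f_1\ne0$, all the vectors $K_if_1=UJ_iU^\top f_1$ are nonzero for small $t\ne0$. Hence $H(t)\in\mathcal D$ and $\theta(H(t))=-\phi$. Moreover $D(h(W,\theta))=W$ for $(W,\theta)\in S'\times\mathbb R^r$ near $(W(t),-\phi)$. This proves parts (i) and (ii).

For part (iii), the ratio of the $e_2$ and $e_1$ components of $\Omega f_1$ is a nonzero constant times $\rho=H_{e_2f_1}/H_{e_1f_1}$. Along $H(t)$ one has $\rho(0)=0$, and (6) gives
$$\dot\rho(0)=\frac{c_1s_1A_{e_2e_1}-c_2s_2A_{f_2f_1}}{c_1s_1}=\frac{c_2s_2(\mu_2-\lambda_1)}{c_1^2-c_2^2}\Big(\frac1{\lambda_2-\lambda_1}-\frac1{\mu_2-\mu_1}\Big).$$
The last factor is nonzero, after exchanging $e_1$ and $e_2$ at the outset if necessary. So for small $t\neq0$, varying $\phi_1$ changes $\rho$ to first order while $D=W(t)$ stays fixed. ∎

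Define a *block* at $H\in S$ to be a vector $a\in(0,\infty)^r$ of time-steps such that

(B1) $\Phi_r(H,a)\in S'$,

(B2) $\Phi_r(H,\cdot):\mathbb R^r\to S$ is transversal to $S'$ at $a$,

(B3) $\partial_H\Phi_r(H,a)$ induces an isomorphism between the normal spaces $T\mathrm{Gr}/TS$.

By the implicit function theorem, a block continues analytically to nearby points of $S$.

**LEMMA 3.2.** *Let $\mathcal W\subseteq S'$ be open and of full measure. The points of $S$ that admit a block ending in $\mathcal W$ form an open set of full measure.*

**PROOF.** Openness has just been noted. Near an $r$-simple point $V\in S$, the matrix $\Omega_0=\Omega-\sum_{i\le r}\sigma_iK_i$ is analytic on $\mathrm{Gr}$ and vanishes on $S$. With $\sigma=(\sigma_1,\dots,\sigma_r)$,
$$F_\alpha(H)=e^{\alpha\Omega_0}\,G_r(H,\alpha\sigma(H))\,e^{-\alpha\Omega_0}.$$
Since $\partial_\theta G_r$ is tangent to $S$, the derivative of $F_\alpha$ at $V$ induces on normal spaces a map of the form
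$$M_0(V,\theta)+\alpha M_1(V,\theta),\qquad\theta=\alpha\sigma(V).\tag{7}$$
Here $M_0$ and $M_1$ are analytic and $\pi$-periodic in $\theta$, and $M_0$ is induced by $\partial_HG_r$.

Substitute $\theta(V)$ for $\theta$. In local frames the determinant of (7) becomes a polynomial in $\alpha$ with coefficients analytic in $V\in\mathcal D$. Its constant term is nonzero almost everywhere by Lemma 3.1(ii). Locally, the highest coefficient that is not identically zero vanishes only on a null set. Hence almost every $V$ has a neighbourhood on which the determinant is nonzero for all $\alpha$ beyond a fixed bound. Call $V$ *good* if, in addition, $\sigma(V)$ is rationally independent and $D(V)\in\mathcal W$. Almost every $V$ is good, by Lemmas 2.1(i) and 3.1(i).

By Lemma 2.1(ii) and Fubini's theorem, almost every $H\in S$ admits $\bar a\in(0,\infty)^{r-1}$ such that $V=\Phi_{r-1}(H,\bar a)$ is good, $\mathcal T(H,\bar a)=\mathbb R^r$, and $\partial_H\Phi_{r-1}$ is invertible on $T_H\mathrm{Gr}$. Apply Lemma 2.2 in $S$ with $\theta=\theta(V)$. The limit in (4) meets $S'$ transversally at $(b,\tau)=0$, in the point $D(V)$. For large $\nu$ the left-hand side therefore meets $\mathcal W$ transversally, at points $(b_\nu,\tau_\nu)\to0$. This gives (B1) and (B2).

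The last step starts at $V_\nu\to V$ and has time-step $\alpha_\nu\to\infty$. As it ends in $S'$, one has $\alpha_\nu\sigma(V_\nu)=\theta(V_\nu)$ modulo $\pi$. So (B3) holds for large $\nu$. ∎

A *schedule* from $H\in S_b$ is a succession of blocks for the stages $b,\dots,n-2$. It has $\dim S_b$ time-steps, ends at $E$, and continues analytically to nearby points of $S_b$.

**THEOREM 3.3.** *Let $0\le b\le n-1$ and $k=\dim S_b$. Then the following hold.*

(i) *Schedules exist from an open subset of full measure in $S_b$.*

(ii) *For a schedule $\beta$ from $H$, the derivative $\partial_\beta\Phi_k(H,\beta)$ is an isomorphism onto $T_ES_b$, and $\partial_H\Phi_k(H,\beta)$ induces an isomorphism between the normal spaces $T\mathrm{Gr}/TS_b$.*

**PROOF.** Use downward induction on $b$, the case $b=n-1$ being trivial. Part (i) follows from Lemma 3.2.

For part (ii), write $\beta=(a,\beta')$, where $a$ is the first block. By induction the steps $\beta'$ induce an isomorphism of the spaces $T\mathrm{Gr}/TS_{b+1}$. Since they preserve $S_b$, they also induce isomorphisms of $TS_b/TS_{b+1}$ and of $T\mathrm{Gr}/TS_b$. The latter and (B3) give the second assertion. The former and (B2) show that $\partial_a\Phi_k$ is onto $T_ES_b/T_ES_{b+1}$. As $\partial_{\beta'}\Phi_k$ is onto $T_ES_{b+1}$, the first assertion follows. ∎

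## 4. Reachable sets

In this section the main results are proved. Theorem 3.3 and Lemma 2.3 already lead to any target in $d+1$ steps. The first subsection removes the extra step, and the second treats approximate reachability.

**4.1. Exact reachability** Call an analytic function $\psi$, defined near $E$ and vanishing at $E$, a *barrier* for $H$ if it has the following property. Whenever $\gamma$ is a continuous arc with $\gamma(0)=E$ and $\psi\circ\gamma$ is not identically zero near $0$, one has $\gamma(t)\in\mathcal R_{d-1}(H)$ for some $t>0$.

**LEMMA 4.1.** *Let $2\le p\le q$. For almost every $H$, the differentials of the barriers for $H$ span $T_E^*\mathrm{Gr}$.*

**PROOF.** Fix $j$ and use a chain with $S_1=\{H\mid Hf_j=0\}$, so that $r_0=p=m$. The forms $z_i(\dot H)=e_i^\top\dot Hf_j$, $1\le i\le p$, are coordinates on $T_E\mathrm{Gr}/T_ES_1$. As $j$ is arbitrary, it suffices to show that they lie in the span.

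*Choice of the first $p-2$ steps.* Cover the points of $S_1$ that admit a schedule by countably many open sets, each carrying an analytic choice of schedule $\beta(W)$. For $V\in\mathcal D$ with $D(V)$ in one of these sets, put
$$\Psi(\theta,\beta)=\Phi_{d-p}(G(V,\theta),\beta).$$
By Theorem 3.3(ii) and the transversality of $G(V,\cdot)$ to $S_1$, this is a local diffeomorphism at $(\theta(V),\beta(D(V)))$, with value $E$. Let $\zeta_1(V),\dots,\zeta_p(V)$ be the basis of $\mathbb R^p$ dual to the forms $z_i\circ\partial_\theta\Psi$.

We claim that $\zeta_i\notin\mathbb R\sigma$ almost everywhere. Otherwise, by analyticity, $\zeta_i\in\mathbb R\sigma$ on an open set. Identify the normal class of a tangent vector $\dot W$ at $W=D(V)$ with $\dot Wf_j$. The class of $\partial_\theta G\,\zeta_i$ depends only on $W$, since the steps $\beta(W)$ carry it to a fixed normal vector at $E$. The class of $\partial_\theta G\,\sigma=[\Omega(V),W]$ is $-\Omega(V)f_j$. So the line $\mathbb R\,\Omega(V)f_j$ would be a function of $D(V)$, contrary to Lemma 3.1(iii).

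By Lemma 2.1 and Fubini's theorem, almost every $H$ now admits $\bar a\in(0,\infty)^{p-2}$ with the following properties. The point $V=\Phi_{p-2}(H,\bar a)$ is as above and has rationally independent singular values. The space $\mathcal T=\mathcal T(H,\bar a)$ is the kernel of a linear form $\ell$, and $\ell(\zeta_i)\ne0$ for all $i$.

*Construction of one barrier.* Define $\psi$ near $E$ by $\psi(\Psi(\theta,\beta))=\ell(\theta-\theta(V))$. Since $\partial_\beta\Psi$ spans $T_ES_1$,
$$d\psi_E=\sum_i\ell(\zeta_i)\,z_i .$$
Use $\Psi^{-1}$ to introduce coordinates $(u,\psi)$ centred at $E$, with $u\in\mathcal T\times\mathbb R^{d-p}$, valid near a box $|u|,|\psi|\le2\delta$ on which $\beta$ stays positive. Shorten the given arc $\gamma$ so that it stays in $|u|,|\psi|\le\delta$ and ends at a point where $\psi=2c\ne0$.

Apply Lemma 2.2 with the angles $\theta$ of the point $(0,c)$, and append the remaining $d-p$ steps. The total number of steps is $(p-2)+1+(d-p)=d-1$. This produces maps with values in $\mathcal R_{d-1}(H)$ that converge in $C^1$, on $|u|\le2\delta$, to $u\mapsto(u,c)$. For large $\nu$ their images contain the graph over $|u|\le\delta$ of a continuous function with values strictly between $0$ and $2c$. The arc crosses this graph at some $t>0$, so $\psi$ is a barrier.

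*Variation of the last step.* The last step of the schedule starts in $S_{n-2}$, where only two eigenvectors $e_{i_0}$ and $f_{j_0}$ are free, and $j_0\ne j$. Let $\alpha$ be its time-step and $\bar\sigma>0$ its one nonzero singular value. Replacing $\alpha$ by $\alpha_k=\alpha+k\pi/\bar\sigma$ preserves (B1) and (B2). It preserves (B3) for all large integers $k$, because the determinant of (7) is a nonzero polynomial in the time-step. Each such $k$ gives a barrier $\psi_k$, with the same $V$ and $\ell$.

By [9, Lemma 4.1], a step from $X$ to $X_+$ satisfies
$$f_j^\top X_+=f_j^\top X\big(\cos(\alpha Y)+\alpha(\mu_jI-X^\top NX)\operatorname{sinc}(\alpha Y)\big),\qquad Y^2=X^\top N(I-XX^\top)NX .$$
On $S_1$ one has $f_j^\top X=0$, so the bracket gives the induced map on normal spaces. At the last step, let $X$ have the columns $e_i$, $i\ne i_0$, and one column in the free plane. The bracket is then diagonal, with entries $1+\alpha(\mu_j-\lambda_i)$ for $i\ne i_0$. Replacing $\alpha$ by $\alpha_k$ multiplies the remaining entry by $(-1)^k$. It does the same to the corresponding column of $X_+$, so $z_{i_0}$ is unaffected. Hence
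$$(d\psi_k)_E=\sum_i\ell(\zeta_i)\,\frac{1+\alpha\eta_i}{1+\alpha_k\eta_i}\,z_i,\qquad \eta_{i_0}=0,\quad \eta_i=\mu_j-\lambda_i\ \ (i\ne i_0).$$
The numerators are nonzero by (B3). The $\eta_i$ are distinct, so the rational functions $(1+x\eta_i)^{-1}$ are linearly independent on any infinite set. Thus the $(d\psi_k)_E$ span all the $z_i$. ∎

**THEOREM 4.2.** *Let $N$ be a real symmetric $n\times n$ matrix with distinct eigenvalues, let $1\le p\le n-1$, and put $d=p(n-p)$. For almost every $H\in\mathrm{Gr}$ the following hold.*

(i) *For $k<d$ the set $\mathcal R_k(H)$ has measure zero.*

(ii) *Every $p$-dimensional eigenspace is an interior point of $\mathcal R_d(H)$, and $\mathcal R_{d+1}(H)=\mathrm{Gr}$.*

(iii) *If $2\le p\le n-2$, then $\mathcal R_d(H)=\mathrm{Gr}$.*

**PROOF.** Part (i) holds because $\mathcal R_k(H)$ is a smooth image of $(0,\infty)^k$. The first statement of part (ii) is Theorem 3.3 with $b=0$, applied to each of the finitely many eigenspaces. The second then follows from Lemma 2.3.

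For part (iii), assume $p\le q$ by duality, and let $E$ be the eigenspace of the $p$ smallest eigenvalues. It lies in $\mathcal R_d(H)$ by part (ii). Given $W\ne E$, let $\gamma$ be the arc of Lemma 2.3. By Lemma 4.1 there are $d$ barriers that form local coordinates at $E$. Since $\gamma(t)\ne E$ for $t>0$, one of them is not identically zero along $\gamma$ near $0$. So $\gamma(t)\in\mathcal R_{d-1}(H)$ for some $t>0$, and one further step reaches $W$. ∎

**4.2. Approximate reachability** If an arbitrarily small error is allowed, each block can be replaced by a single step.

**THEOREM 4.3.** *For almost every $H\in\mathrm{Gr}$, the closure of $\mathcal R_{n-1}(H)$ contains a neighbourhood of every $p$-dimensional eigenspace, and $\mathcal R_n(H)$ is dense in $\mathrm{Gr}$.*

**PROOF.** Fix $E$ and a chain. Put $H^0=H$, and let $H^{b+1}$ be the image of $H^b$ under the map $D$ of stage $b$. By Lemma 3.1(i), for almost every $H$ all the $H^b$ are defined, satisfy Lemma 3.1(ii), and have rationally independent $\sigma_1,\dots,\sigma_{r_b}$.

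Let $\Theta=(\theta^0,\dots,\theta^{n-2})$ range over a small ball in $\mathbb R^d$ about $(\theta(H^b))_b$, and define
$$H^0(\Theta)=H,\qquad H^{b+1}(\Theta)=G_{r_b}(H^b(\Theta),\theta^b).$$
At the centre of the ball, the maps $G_{r_b}$ have properties (B1)–(B3), with angles in place of time-steps. The proof of Theorem 3.3(ii) shows that $\Theta\mapsto H^{n-1}(\Theta)$ is a local diffeomorphism onto a neighbourhood of $E$.

Fix $b$, write $r=r_b$, and let $\mathbf k\in\mathbb Z^m$ have a nonzero entry among its first $r$. The product of $\mathbf k\cdot\sigma$ over the signed permutations of $\sigma_{r+1},\dots,\sigma_m$ is analytic near $H^b$ and nonzero at $H^b$. Hence, for almost every $\Theta$, all integer relations among the singular values of $H^b(\Theta)$ involve only $\sigma_{r+1},\dots,\sigma_m$. Kronecker's theorem, applied to $(\theta^b,0)$, places $H^{b+1}(\Theta)$ in the closure of $\mathcal R_1(H^b(\Theta))$.

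Since each $F_\alpha$ is continuous, $H^{n-1}(\Theta)$ lies in the closure of $\mathcal R_{n-1}(H)$ for almost every $\Theta$, and therefore for every $\Theta$. The second assertion follows from Lemma 2.3. ∎

## 5. Comparison with classical methods

In this section the results are set against the shifted power method and against finite termination of gradient ascent on a quadratic.

**5.1. The shifted power method** Whatever the shifts, the iterates of the power method and of inverse iteration have the form $\operatorname{sp}(u(N)X_0)$ with $u$ rational. They lie in the closure of an orbit of the diagonal group, which has dimension at most $n-1$. For $2\le p\le n-2$ this falls short of $d$ by $(p-1)(q-1)$, so these methods reach only a null set. Conversely, Theorem 4.2(iii) shows that, from almost every starting point, the outcome of any number of power steps is reproduced exactly by $d$ steps of (1).

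For $p=1$ the two methods agree, and the extra step in Theorem 4.2(ii) is needed.

**LEMMA 5.1.** *Let $n\ge3$ and $p\in\{1,n-1\}$. For almost every $H$, the least $k$ with $\mathcal R_k(H)=\mathrm{Gr}$ is $d+1=n$.*

**PROOF.** By duality take $p=1$ and $H=xx^\top$, with $x$ cyclic for $N$. Each step multiplies the current vector by a real polynomial in $N$ of degree at most one [9, equation (24)]. So every point of $\mathcal R_{n-1}(H)$ is spanned by $u(N)x$, where $u$ has degree at most $n-1$ and only real roots. A polynomial of degree at most $n-1$ is determined by $u(N)x$. Hence the line spanned by $(N^2+I)x$ is not in $\mathcal R_{n-1}(H)$. Theorem 4.2 gives the rest. ∎

**5.2. Finite termination** Let $E$ be the eigenspace of the $p$ largest eigenvalues, and write $N=\operatorname{diag}(N_1,N_2)$ in the basis $e_i,f_j$. Use the chart that assigns to $Z\in\mathbb R^{q\times p}$ the column span of $\binom IZ$. The linearization of $F_\alpha$ at $E$ is
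$$Z\mapsto(I+\alpha\mathcal L)Z,\qquad\mathcal LZ=N_2Z-ZN_1 ,$$
which is gradient ascent on a quadratic. If the $d$ eigenvalues $\mu_j-\lambda_i$ of $\mathcal L$ are distinct, this linear recursion needs exactly $d$ steps to annihilate a generic $Z$. The nonlinear algorithm terminates sooner as soon as $m\ge7$, and in $\frac12d+O(n)$ steps when $p=n/2$.

**THEOREM 5.2.** *Let $E$ be the principal eigenspace, and suppose that the $d$ differences $\lambda_i-\mu_j$ are distinct. Then for almost every $H$,*
$$E\in\mathcal R_k(H),\qquad k=d-\tfrac12(m-1)(m-2)+2m-1 .$$

**PROOF.** Suppose first that $p=q=m$, and put $d_0=\frac12(m-1)(m-2)$. For $Q\in O(m)$, let $\kappa_i(Q)>0$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $N_1-Q^\top N_2Q$. At the point $Z=\tan\phi\,Q$, with $0<\phi<\pi/2$, direct calculation gives
$$\sigma_i=\tfrac12\kappa_i\sin2\phi,\qquad x_i=\binom{\cos\phi\,u_i}{\sin\phi\,Qu_i},\qquad v_i=\binom{\sin\phi\,u_i}{-\cos\phi\,Qu_i}.$$
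A step therefore replaces $\phi$ by $\phi-\alpha\sigma_i$ in $x_i$. It can be made to land on $E$ whenever
$$\kappa(Q)\ \text{ is proportional to }\ \phi\,(1,\dots,1)+\pi\mathbf k\tag{8}$$
for some vector $\mathbf k$ of positive integers.

Consider those $Q$ whose entries are all nonzero and for which the $\kappa_i$ are distinct. They form a nonempty open set, since the $\kappa_i$ are distinct at $Q=I$ when $N_1$ and $N_2$ are oppositely ordered. On this set, $\kappa$ is a submersion to the hyperplane $\sum\kappa_i=\operatorname{tr}N_1-\operatorname{tr}N_2$. Indeed, if $\sum b_i\,d\kappa_i=0$, then $\Delta=\sum b_iu_iu_i^\top$ commutes with $Q^\top N_2Q$, and hence also with $N_1$. Both $\Delta$ and $Q\Delta Q^\top$ are then diagonal, which forces $\Delta$ to be scalar.

One can thus choose $Q_0$ in this set with $\kappa(Q_0)$ proportional to some $\mathbf k$. By the implicit function theorem, the solutions of (8) near $(\phi,Q)=(0,Q_0)$ are given by an analytic map $Q(\phi,w)$, immersive in $w$, with $Q(0,0)=Q_0$. Here $w$ has $\dim O(m)-(m-1)=d_0$ components.

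The $d_0+1$ matrices $Q_0$ and $\partial_{w_i}Q(0,0)$ are independent, since $Q_0$ is normal to $O(m)$. The matrices $\mathcal L(I+\alpha\mathcal L)^{-1}Q_0$, for small $\alpha>0$, span $\mathbb R^{m\times m}$, because $\mathcal L$ has distinct nonzero eigenvalues and $Q_0$ has no zero entry. Choose $l=d-d_0-1$ of them, with parameters $\bar a_1,\dots,\bar a_l$, to complete a basis. As $\varepsilon\to0$,
$$\varepsilon^{-1}\,\Phi_l(\cdot,a)^{-1}\big(\tan(\varepsilon\rho)\,Q(\varepsilon\rho,w)\big)\longrightarrow\rho\prod_i(I+a_i\mathcal L)^{-1}Q(0,w)$$
in $C^1$ near $(\rho,w,a)=(1,0,\bar a)$. The limit is a local diffeomorphism there, by the choice of $\bar a$. Hence there are nonempty open sets, arbitrarily close to $E$, from which $E$ is reached in $l+1=d-d_0$ steps.

By Theorem 4.3, almost every $H$ enters one of these sets in $2m-1$ steps, and the points that do so form an open set. This proves the result for $p=q$. In general, the chain of Section 3 passes through a stage with $p_b=q_b=m$. Repeated use of Lemma 3.2 leads to the open set just found in $d-m^2$ steps, and the stated total follows. ∎

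REMARK 5.3. The counts in Theorem 4.2(iii) and Lemma 5.1 are optimal. Those in Theorems 4.3 and 5.2 are upper bounds only, and the least number of steps needed to reach the principal eigenspace is not determined here.

## References

[1] F. Alimisis and B. Vandereycken, "Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent", arXiv:2209.03480 (2022).

[2] A. Edelman, T. A. Arias and S. T. Smith, "The geometry of algorithms with orthogonality constraints", *SIAM J. Matrix Anal. Appl.* **20** (1998) 303–353.

[3] U. Helmke and P. A. Fuhrmann, "Controllability of matrix eigenvalue algorithms: the inverse power method", *Systems Control Lett.* **41** (2000) 57–66.

[4] U. Helmke and F. Wirth, "On controllability of the real shifted inverse power iteration", *Systems Control Lett.* **43** (2001) 9–23.

[5] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: a Lie-algebraic approach", *SIAM J. Control Optim.* **28** (1990) 1–33.

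[6] J. Jordan, "Reachable sets of numerical iteration schemes: a system semigroup approach", Ph. D. Thesis, Universität Würzburg, 2008.

[7] J. Jordan and U. Helmke, "Controllability of the QR algorithm on Hessenberg flags", *Proc. MTNS* (Notre Dame, 2002).

[8] S. Łojasiewicz, *Ensembles semi-analytiques* (IHES, Bures-sur-Yvette, 1965).

[9] R. E. Mahony, U. Helmke and J. B. Moore, "Gradient algorithms for principal component analysis", *J. Austral. Math. Soc. Ser. B* **37** (1996) 430–450.

[10] R. J. McCann, "Polar factorization of maps on Riemannian manifolds", *Geom. Funct. Anal.* **11** (2001) 589–608.

[11] J. B. Moore, R. E. Mahony and U. Helmke, "Numerical gradient algorithms for eigenvalue and singular value calculations", *SIAM J. Matrix Anal. Appl.* **15** (1994) 881–902.

[12] Y. Suzuki, B. H. Tiang, J. Son, N. H. Y. Ng, Z. Holmes and M. Gluza, "Double-bracket algorithm for quantum signal processing without post-selection", arXiv:2504.01077 (2025).
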